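# A Short Proof of Optimal Distortion for Learning-Augmented Matching on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents and $n$ items occupy unknown points of a line, and that we must match them knowing only how each agent ranks the items by distance. Hastings and Richter (2026) showed how to use a predicted matching in this setting at no risk. For every top-$k$ objective, the output of their mechanism costs no more than the prediction and at most three times the optimum. It is therefore $1$-consistent and $3$-robust.

We give a short, self-contained proof of this theorem for the same mechanism. Both bounds follow from one rearrangement fact: a matching costs no more than any matching that has all of its crossings. For consistency, we compare the output with the prediction. For robustness, we compare it with a matching obtained from the optimum by one extremal choice.

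## 1 Introduction

A district that assigns children to schools usually collects rankings from families. It learns which school a family prefers, but not by how much. The resulting loss is measured by *distortion* (Procaccia and Rosenschein, 2006), the worst-case ratio between the cost of the chosen outcome and that of the best one. In the metric version (Anshelevich et al., 2015), the hidden costs are distances.

For matching in general metrics, the best possible distortion is unknown. On the line, Filos-Ratsikas et al. (2025) proved that it equals $3$ for deterministic mechanisms, and that their *OrderMatch* mechanism attains it. They also asked whether predictions can help. Hastings and Richter (2026) answered with a variant of *OrderMatch* that receives a predicted matching. It is optimal when the prediction is optimal (*consistency*), and it has distortion at most $3$ whatever the prediction is (*robustness*).

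Their mechanism takes a few lines to state, but its analysis is much longer. Most of the work goes into robustness. The output is transformed into a canonical matching by two phases of swaps, while a counting invariant ensures that a partner for the next swap always exists. A case analysis then bounds the cost of the canonical matching. Can the guarantee be proved without this transformation?

### 1.1 Our Contributions

We show that it can. We reprove the main theorem of Hastings and Richter in full (Theorem 2): if the prediction has top-$k$ distortion $\eta_k$, then the output has top-$k$ distortion at most $\min\{\eta_k,3\}$, simultaneously for all $k$. Along the way we reprove their bound of $3$ for a whole family of prediction-free matchings (Theorem 1). Neither proof invokes an outside result.

The mechanism sets some outlying items aside and matches the remaining agents in order of their top choices. Two of these agents can therefore be crossed only if they have the same top choice. It suffices to find one cheap matching that assigns the outliers in the same way and crosses *all* such pairs. This simplifies the argument in three places.

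- **The comparison matching.** We build it from the optimum instead of from the output. An extremal choice and one chain of inequalities (Proposition 4) replace the defect sets, partner sets, counting invariant and two swap phases of their Proposition 6.
- **The per-agent bound.** One triangle inequality through a top choice replaces their four cases, along with the subcases and the auxiliary claim.
- **The exchange arguments.** A single lemma (Lemma 2) gives the optimality of the sorted matching, the comparison needed for robustness, and the comparison with the prediction.

### 1.2 Related Work

**Matching on the line.** Both mechanisms and both theorems below are due to Hastings and Richter (2026), who build on Filos-Ratsikas et al. (2025). We keep the plan common to these two papers: pass to a costlier matching, then charge each of its pairs to optimal pairs as in inequality (4). The matchings we call safe are the canonical matchings of Hastings and Richter. What is new is how such a matching is found and compared with the output, and the uniform proof of (4). Our procedure for ordering items is a shortened form of theirs; see also Elkind and Faliszewski (2014).

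**Rearrangement inequalities.** Lemma 2 is of a classical kind, and we claim no novelty for it. Vince (1990) treats rearrangement inequalities along the inversion order of permutations. The averaging step in our proof is the usual transfer from majorization theory (Marshall et al., 2011). Hastings and Richter also use adjacent swaps in their consistency proof.

**Ordinal matching and predictions.** Caragiannis et al. (2024) initiated the study of metric distortion for matching. For total cost in general metrics, the optimal randomized distortion is $\Omega(\log n)$ (Anari et al., 2023) and $O(n^{\log_4 3})$ (Charikar et al., 2026). When item locations are known, Anshelevich and Zhu (2021) obtain distortion $3$ by routing distances through top choices, a device we also use. The notions of consistency and robustness go back to Lykouris and Vassilvitskii (2021). Berger et al. (2024) show that in voting the two must be traded against each other.

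## 2 Preliminaries

There is a set $A$ of $n\ge 2$ agents and a set $B$ of $n$ items. An *instance* $\sigma$ specifies a strict ranking $\succ_a$ of $B$ for each agent $a$. We write $\operatorname{top}(a)$ for the first item in this ranking.

**Metric spaces.** A *line metric* $d$ places the agents and items at distinct points of $\mathbb R$. We identify each of them with its position, so $d(x,y)=|x-y|$. The set $\rho(\sigma)$ of *consistent* line metrics consists of those in which $b\succ_a b'$ implies $d(a,b)\le d(a,b')$. We assume that it is nonempty. A set of items is an *interval* if it contains every item lying between two of its members.

**Distortion.** All matchings are perfect, and we regard them as bijections $M\colon A\to B$. Let $\|z\|_{(k)}$ be the sum of the $k$ largest absolute values of the coordinates of $z\in\mathbb R^n$. This norm is invariant under permutations of the coordinates and monotone on nonnegative vectors. For $k\in[n]$, put

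$$
\operatorname{cost}_k(M,d)=\bigl\|(M(a)-a)_{a\in A}\bigr\|_{(k)},
\qquad
\operatorname{distortion}_k(M,d)=\frac{\operatorname{cost}_k(M,d)}{\min_{M'}\operatorname{cost}_k(M',d)}.
$$

The supremum of the latter over $d\in\rho(\sigma)$ is denoted $\operatorname{distortion}_k(M,\sigma)$.

**Matching with predictions.** A learning-augmented mechanism $F$ maps an instance $\sigma$ and a predicted matching $\widehat M$ to a matching. Its $\operatorname{robustness}_k$ is the supremum of $\operatorname{distortion}_k(F(\sigma,\widehat M),d)$ over all $\sigma$, $\widehat M$ and $d\in\rho(\sigma)$. Its $\operatorname{consistency}_k$ is the same supremum restricted to the cases where $\widehat M$ is optimal for $d$.

### 2.1 Preliminary Lemmas

Fix $d\in\rho(\sigma)$.

**Preferences.** We need two standard facts. The second is single-peakedness (Black, 1948).

**Lemma 1 (Preferences on the line).**

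1. *If $a<a'$ are agents, then $\operatorname{top}(a)\le\operatorname{top}(a')$.*
2. *Every prefix of an agent's ranking is an interval. In particular, $b\succ_a b'$ whenever $\operatorname{top}(a)\le b<b'$ or $b'<b\le\operatorname{top}(a)$.*

*Proof.* If $\operatorname{top}(a')<\operatorname{top}(a)$, then the midpoint $m$ of these two items satisfies $a'\le m\le a$. This proves part 1. For part 2, an item strictly between two others is strictly closer to the agent than one of them, so it belongs to every prefix containing both. The last assertion follows by taking the prefix that ends with $b'$. ∎

**Crossings.** Two agents $a<a'$ are *crossed* in $M$ if $M(a)>M(a')$. The next lemma is proved in Appendix A by swapping neighbors.

**Lemma 2 (Fewer crossings, lower cost).** *Let $M$ and $N$ be matchings that agree outside a set $U\subseteq A$. Suppose that any two agents of $U$ who are crossed in $M$ are also crossed in $N$. Then $\operatorname{cost}_k(M,d)\le\operatorname{cost}_k(N,d)$ for all $k\in[n]$.*

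**Optimal matching.** Let $M^*$ give the $i$th agent from the left the $i$th item from the left. It has no crossings, so Lemma 2 with $U=A$ shows that it is optimal for every $k$.

## 3 Matching without Predictions

We first treat the prediction-free mechanism of Hastings and Richter. It leaves two choices open, and we show that its distortion is at most $3$ however they are made. In Section 4, the prediction will make these choices.

### 3.1 OrderMatch with Reserved Outliers

**Identifying outliers.** Let $B_+=\{\operatorname{top}(a):a\in A\}$, and let $P_a$ be the shortest prefix of $a$'s ranking that contains $B_+$. Define

$$
B_{\rm in}=\bigcup_{a\in A}P_a,\qquad B_{\rm out}=B\setminus B_{\rm in}.
$$

The items of $B_{\rm out}$ are the *outliers*. The analysis uses two properties of this partition.

- **(P1)** $B_{\rm in}$ is an interval, because it is a union of intervals that all contain $B_+$.
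- **(P2)** Every agent prefers every item of $B_+$ to every outlier, by the definition of $P_a$.

Let $b_\ell$ and $b_r$ be the leftmost and rightmost items of $B_+$. By Lemma 1, a prefix containing both contains all of $B_+$, so $P_a$ ends with whichever of the two $a$ ranks lower. Thus the outliers are the items that all agents rank below both $b_\ell$ and $b_r$. This is how Hastings and Richter define them.

**Ordering items.** The other items can be sorted from the rankings alone, as we verify in Appendix B.

**Lemma 3 (Item order).** *Given $\sigma$, one can compute in polynomial time an order $\pi_B$ of $B_{\rm in}$ that, for each $d\in\rho(\sigma)$, is the left-to-right order or its reverse.*

Reflecting the line changes no distance. In the analysis we may therefore assume that $\pi_B$ runs from left to right.

**Ordered matching.** The mechanism is as follows.

> **Algorithm 1.** *OrderMatch with Reserved Outliers* (Hastings and Richter, 2026)
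>
> **Input:** an instance $\sigma$.
>
> 1. Find $B_{\rm in}$, $B_{\rm out}$ and $\pi_B$.
> 2. Give the outliers to distinct agents in any way. Let $A_{\rm res}$ be the set of recipients, and let $U=A\setminus A_{\rm res}$.
> 3. Sort the agents $a\in U$ by the position of $\operatorname{top}(a)$ in $\pi_B$, breaking ties in any way.
> 4. Give the $i$th agent of this list the $i$th item of $\pi_B$, for each $i$, and return the resulting matching $M$.

If agents $a<a'$ of $U$ have different top choices, then $\operatorname{top}(a)<\operatorname{top}(a')$ by Lemma 1, and so $M(a)<M(a')$. Hence

$$
\text{any two agents of $U$ who are crossed in $M$ have the same top choice.}\tag{1}
$$

**Theorem 1.** *Every output $M$ of Algorithm 1 on an instance $\sigma$ has $\operatorname{distortion}_k(M,\sigma)\le3$ for all $k\in[n]$.*

### 3.2 Analysis of OrderMatch

Fix $d\in\rho(\sigma)$ and an output $M$. Number the agents $a_1<\dots<a_n$ and the items $b_1<\dots<b_n$, so that $M^*(a_i)=b_i$. Write

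$$
c_i=d(a_i,b_i),\qquad t_i=\operatorname{top}(a_i),\qquad I=\{i: b_i\in B_{\rm in}\}.
$$

Then $t_1\le\dots\le t_n$ by Lemma 1, and $I$ consists of consecutive integers by (P1).

**A comparison matching.** We single out the pairs whose cost can be charged directly to $M^*$.

**Definition 1.** A pair $(a_i,b_j)$ is *safe* if $i\notin I$, or $j\notin I$, or $t_i=t_j$. A matching is safe if all of its pairs are.

The output $M$ need not be safe. However, some safe matching has every crossing that (1) allows.

**Proposition 4.** *There is a safe matching $N$ that agrees with $M$ on $A_{\rm res}$ and in which any two agents of $U$ with the same top choice are crossed.*

*Proof.* Safe matchings that agree with $M$ on $A_{\rm res}$ exist. Assign the outliers as $M$ does, give $b_i$ to each $a_i\in U$ with $i\in I$, and match the rest arbitrarily. A pair $(a_i,b_j)$ formed in these three steps has $j\notin I$, $i=j$, or $i\notin I$, respectively.

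Among all such matchings, let $N$ minimize $\sum_{a\in A}a\cdot N(a)$. Suppose that two agents $a_i,a_{i'}\in U$ with $t_i=t_{i'}$ are not crossed, say

$$
i<i',\qquad N(a_i)=b_j,\qquad N(a_{i'})=b_{j'},\qquad j<j'.
$$

Here $j,j'\in I$, since all outliers go to $A_{\rm res}$. Exchanging the two items lowers the sum by $(a_{i'}-a_i)(b_{j'}-b_j)>0$. We reach a contradiction by showing that both new pairs are safe.

This is immediate if neither $i$ nor $i'$ lies in $I$. Otherwise, by left-right symmetry, we may assume that $i\in I$. Then

$$
t_i=t_j\le t_{j'}\le t_{i'}=t_i.\tag{2}
$$

The first equality holds because $(a_i,b_j)$ is safe, and $t_j\le t_{j'}$ because $j<j'$. It remains to justify $t_{j'}\le t_{i'}$. If $i'\in I$, then equality holds because $(a_{i'},b_{j'})$ is safe. If $i'\notin I$, then $i'$ exceeds the element $i$ of $I$, so it exceeds every element of $I$, including $j'$.

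By (2), all four top choices coincide, so both new pairs are safe. ∎

*Proof of Theorem 1.* Take $N$ from Proposition 4. By (1) and Lemma 2,

$$
\operatorname{cost}_k(M,d)\le\operatorname{cost}_k(N,d).\tag{3}
$$

Consider a safe pair $(a_i,b_j)$. Let $g=t_j$ if $i\notin I$, and let $g=t_i$ otherwise. For each $h\in\{i,j\}$, either $g$ is the top choice of $a_h$ or $b_h$ is an outlier. In both cases $d(a_h,g)\le c_h$, using (P2) in the second. Therefore

$$
d(a_i,b_j)\le d(a_i,g)+d(g,a_j)+d(a_j,b_j)\le c_i+2c_j.\tag{4}
$$

Write $N(a_i)=b_{\tau(i)}$, where $\tau$ is a permutation of $[n]$. Since $N$ is safe, (4) gives

$$
\operatorname{cost}_k(N,d)\le\bigl\|(c_i+2c_{\tau(i)})_{i}\bigr\|_{(k)}\le 3\,\bigl\|(c_i)_i\bigr\|_{(k)}=3\operatorname{cost}_k(M^*,d).
$$

Together with (3), this proves the theorem, as $d\in\rho(\sigma)$ was arbitrary. ∎

## 4 Matching with Predictions

A predicted matching settles both of the choices left open in Algorithm 1.

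> **Algorithm 2.** *OrderMatch with Predictions* (Hastings and Richter, 2026)
>
> **Input:** an instance $\sigma$ and a matching $\widehat M$.
>
> Run Algorithm 1 with the following choices.
>
> 1. In Step 2, give each outlier to the agent who receives it in $\widehat M$.
> 2. In Step 3, break ties by the position of $\widehat M(a)$ in $\pi_B$.

The second rule is well defined because $\widehat M(a)\in B_{\rm in}$ for all $a\in U$.

### 4.1 Distortion of OrderMatch with Predictions

The main theorem needs only one more application of Lemma 2.

**Theorem 2.** *Let $M$ be the output of Algorithm 2 on any input $(\sigma,\widehat M)$. For all $k\in[n]$ and $d\in\rho(\sigma)$,*

$$
\operatorname{cost}_k(M,d)\le\min\bigl\{\operatorname{cost}_k(\widehat M,d),\ 3\operatorname{cost}_k(M^*,d)\bigr\}.\tag{5}
$$

*Consequently, $\operatorname{distortion}_k(M,\sigma)\le\min\{\eta_k,3\}$, where $\eta_k=\operatorname{distortion}_k(\widehat M,\sigma)$.*

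*Proof.* The matchings $M$ and $\widehat M$ agree outside $U$. If two agents of $U$ are crossed in $M$, then they have the same top choice by (1). The tie-breaking rule puts their items in the same order under $M$ as under $\widehat M$, so they are also crossed in $\widehat M$. Lemma 2 now gives the first bound in (5). The second follows from Theorem 1, since $M$ is an output of Algorithm 1.

For the last statement, divide (5) by $\operatorname{cost}_k(M^*,d)$ and take the supremum over $d$. ∎

**Corollary 5 (Consistency and robustness).** *Algorithm 2 has $\operatorname{consistency}_k=1$ and $\operatorname{robustness}_k=3$ for all $k\in[n]$.*

*Proof.* Both upper bounds follow from (5), and no distortion is below $1$. For every $k\in[n]$, no deterministic mechanism that sees only $\sigma$ has worst-case top-$k$ distortion below $3$ on the line (Filos-Ratsikas et al., 2025, Theorem 3.1 of the arXiv version). Algorithm 2 with a fixed prediction is such a mechanism, so its robustness is at least $3$. ∎

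## 5 Discussion

Consistency and robustness hold for the same reason. Among the unreserved agents, every crossing of the output also occurs in the prediction and in the safe matching $N$. The proof uses only that the objective is a monotone symmetric norm of the distances, so it applies as written to every such norm. Hastings and Richter obtain this extension by majorization.

The argument also separates the metric part of the theorem from the one-dimensional part. Inequality (4) needs only (P2) and the triangle inequality, whereas Lemma 2 and Proposition 4 depend on the order of the line. It would be interesting to know whether other restricted metrics, such as the circle, admit a similar comparison.

## Appendix A: Missing Proof from Section 2

*Proof of Lemma 2.* We use induction on the number of pairs in $U$ that are crossed in $N$. There is nothing to prove if $N=M$. Otherwise, list the agents of $U$ in increasing order of their items under $N$. Since $M(U)=N(U)$ and $M\ne N$, two consecutive agents $x,y$ of the list satisfy $N(x)<N(y)$ and $M(x)>M(y)$. They are crossed in exactly one of the two matchings. By hypothesis that matching is $N$, so $y<x$.

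Let $N'$ be obtained from $N$ by exchanging their items. Since $x$ and $y$ are consecutive, this removes their crossing and affects no other pair in $U$. Thus $M$ and $N'$ satisfy the hypothesis, and induction gives $\operatorname{cost}_k(M,d)\le\operatorname{cost}_k(N',d)$.

Now compare the vectors $z=(N(a)-a)_a$ and $z'=(N'(a)-a)_a$, which differ only in coordinates $x$ and $y$. The new entries $N(y)-x$ and $N(x)-y$ lie between the old entries $N(x)-x$ and $N(y)-y$, and they have the same sum. Hence $z'$ is a convex combination of $z$ and the vector obtained from $z$ by transposing these two coordinates. By convexity and permutation invariance, $\|z'\|_{(k)}\le\|z\|_{(k)}$. That is, $\operatorname{cost}_k(N',d)\le\operatorname{cost}_k(N,d)$. ∎

## Appendix B: Missing Proof from Section 3

*Proof of Lemma 3.* If $|B_+|=1$, then $B_{\rm in}=B_+$ and we are done. Otherwise, pick any agent $a$. The last item of $P_a$ is an extreme item of $B_+$, and after reflecting the line we may take it to be $b_\ell$.

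We now use part 2 of Lemma 1 repeatedly. An agent $u$ with top choice $b_\ell$ ranks the items $b\ge b_\ell$ from left to right. In particular, this identifies $b_r$ as the last item of $P_u$. An agent $v$ with top choice $b_r$ ranks the items $b\le b_r$ from right to left.

Let $L$ be the set of items of $B_{\rm in}$ that every agent ranks below $b_\ell$, and consider any $b\in B_{\rm in}$.

- If $b<b_\ell$, then $b\in L$, since every top choice is at least $b_\ell$.
- If $b_\ell\le b\le b_r$, then $v$ does not rank $b$ below $b_\ell$, so $b\notin L$.
- If $b>b_r$, choose an agent $w$ with $b\in P_w$. Since $b_r\succ_w b$, the prefix $P_w$ must end with $b_\ell$, so $b\notin L$.

Thus $L$ is exactly the part of $B_{\rm in}$ to the left of $b_\ell$. We obtain $\pi_B$ by listing $L$ in the reverse of $v$'s order, followed by $B_{\rm in}\setminus L$ in $u$'s order. Each step reads only the rankings and takes polynomial time. ∎
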